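# Nonparametric regression with nonparametric help: minimax regret in fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study what it costs to match the best guide from a large class when nothing is assumed about the regression function. The setting is fixed design regression with Gaussian errors of known variance and squared loss at the design points. For every star-shaped class of guides and every projection smoother, we determine the minimax regret up to a universal factor. It is given by a weighted capacity and is not determined by the growth of metric entropy. With the zero smoother, this characterizes the best remainder in an oracle inequality with leading constant one for any convex or star-shaped model. For closed convex classes, profile least squares is optimal up to a constant among rules that only choose a guide, yet it may lose a power of the sample size. For classes with entropy at most of order $u^{-p}$, $p>2$, the worst-case regret is of exact order $n^{-4/(3p+2)}$, rather than $n^{-1/p}$. For Sobolev ellipsoids we find the misspecified analogue of Pinsker's constant, and a change of rate at smoothness $d/4$.

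**AMS 2000 subject classifications:** 62G08, 62C20.

**Keywords and phrases:** Guided estimation, misspecification, minimax regret, profiling technique, capacity, Pinsker's constant.

## 1. Introduction

We consider the choice of a guide from a large class. Let $Y_i=m(x_i)+\varepsilon_i$, $1\le i\le n$, with fixed design points. We identify a function with the vector of its values at these points. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|_n^2=|\cdot|^2/n$. A linear smoother $\mathcal S$ and a guide $g$ give the estimator

$$\hat m_g=g+\mathcal S(Y-g).$$

Its variance does not depend on $g$, and its squared bias is $\|(I-\mathcal S)(m-g)\|_n^2$.

Lee, Mammen, Nielsen and Park [15] treated the local linear smoother and a one-parameter family of guides. They showed that profiling finds the guide with the smallest asymptotic average squared bias, however badly the family is misspecified. At their (2.3) they also suggested maximizing the gain over an infinite-dimensional class of guides. To measure what this costs for a class $\mathcal G$, define

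$$\mathrm{Reg}(\hat m)=\sup_{m\in\mathbb R^n}\Big\{\mathrm E\|\hat m-m\|_n^2-\inf_{g\in\mathcal G}\mathrm E\|\hat m_g-m\|_n^2\Big\},\qquad \mathcal R(\mathcal G,\mathcal S)=\inf_{\hat m}\mathrm{Reg}(\hat m). \tag{1.1}$$

The last infimum is over all estimators. We allow $\mathcal S=0$, in which case (1.1) is the smallest remainder in a sharp oracle inequality for the model $\mathcal G$.

Our main result determines (1.1) within the factor 256 for Gaussian errors, all projection smoothers and all star-shaped classes. The answer weighs how much the best guide gains from a random perturbation of $m$ against how easily the perturbation is detected. For convex classes, we show that rules which only choose a guide are governed instead by a local Gaussian width, which can be polynomially larger.

A simple device explains the difference. Suppose that, after fitting a model, we add back a fraction $\eta$ of the residuals. This multiplies the squared bias by $(1-\eta)^2$ and adds a variance of order $\eta^2$. An error of size $\delta$ in the guide then causes a regret of order $\delta^2/\eta+\eta^2$, which is $\delta^{4/3}$ for the best $\eta$. Without the adjustment the regret is at least linear in $\delta$.

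Guided estimators go back to [13, 11], see also [10]. Optimal remainders are known for finite dictionaries and for their convex and linear hulls [23, 22], with extensions to affine estimators in [2, 19]. For convex classes, least squares is controlled by local Gaussian widths [6, 3], and [16] gives related bounds without convexity. When $m\in\mathcal G$, minimax rates are described by metric entropy [4, 24], and [18] does so for every bounded convex set. For logarithmic loss and individual sequences, [17] describes the regret by the Wills functional.

The work closest to our question is [21]. For random design and entropy of order $u^{-p}$, it obtains the regret $n^{-2/(2+p)}$ if $p<2$ and $n^{-1/p}$ if $p>2$. It also shows that regret and risk may have different rates in the latter case. Our faster rate concerns the loss at the design points, and we make no claim for random design. We know of no earlier characterization of (1.1) for general convex classes, even with $\mathcal S=0$.

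Section 2 gives the general theory and an explicit estimator. Section 3 evaluates the regret for Sobolev and Besov classes, and Section 4 discusses extensions and limitations. The Appendix contains the proofs.

## 2. Methodology and theory

Throughout, $\xi$ is a standard normal vector, independent of all other variables. We use the following assumptions.

(A1) The errors are independent $N(0,\sigma^2)$ with known $\sigma>0$. The nonempty class $\mathcal G\subset\mathbb R^n$ and the matrix $\mathcal S$ are nonrandom.

(A2) The smoother $\mathcal S$ is an orthogonal projection.

(A3) The class $\mathcal G$ is star-shaped: for some $g_0$, it contains the segment from $g_0$ to each of its points.

Condition (A2) covers regression splines, piecewise polynomials, series estimators and $\mathcal S=0$. Condition (A3) covers all convex classes and all classes of the form $\{\theta g:\theta\in\mathbb R,\ g\in\mathcal G_0\}$.

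Let $F=(I-\mathcal S)\mathcal G/\sigma$, and let $d(\cdot,F)$ be the Euclidean distance to $F$. For $a,u\in\mathbb R^n$ put

$$\phi_a(u)=\sup_{v\in F}\{\langle u,v-a\rangle-|v-a|^2\}=|u|^2/4-d(a+u/2,F)^2. \tag{2.1}$$

This is the advantage of the best element of $F$ over $a$ when the truth is $a+u/2$. Define

$$\mathrm{cap}(\phi)=\sup_\nu\ \log\frac{\big(\int e^{\phi(u)/2}\,d\nu(u)\big)^2}{\iint e^{\langle u,u'\rangle}\,d\nu(u)\,d\nu(u')},\qquad \kappa(F)=\sup_{a\in\mathrm{conv}(F)}\mathrm{cap}(\phi_a), \tag{2.2}$$

where $\nu$ ranges over the finitely supported probability measures on $\mathbb R^n$. Thus $\mathrm{cap}(\phi)$ is the logarithm of a weighted capacity for the kernel $e^{\langle u,u'\rangle}$.

**Theorem 1.** *Assume (A1)–(A3). Then*

$$\frac{\sigma^2}{n}\,\kappa(F)\ \le\ \mathcal R(\mathcal G,\mathcal S)\ \le\ 256\,\frac{\sigma^2}{n}\,\kappa(F).$$

*The lower bound does not require (A3).*

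The denominator in (2.2) equals $\mathrm E\,\ell_\nu(\xi)^2$, where

$$\ell_\nu(y)=\int e^{\langle u,y\rangle-|u|^2/2}\,d\nu(u)$$

is the likelihood ratio for detecting a perturbation drawn from $\nu$. This second moment is the usual tool for lower bounds in testing [14]. The main point of Theorem 1 is that it also gives an upper bound. We prove this by adding imaginary noise to the data and using subharmonicity, see Lemma 2.

**Remark 1.** *The capacity can be bounded from both sides without constructing an estimator. Let $U$ be finitely supported, $U'$ an independent copy and $a\in\mathrm{conv}(F)$. By Jensen's inequality,*

$$\kappa(F)\ge \mathrm E\,\phi_a(U)-\log \mathrm E\,e^{\langle U,U'\rangle}. \tag{2.3}$$

*Conversely, suppose that $\mathrm E\,h(u+\xi)\ge e^{\phi(u)/2}$ for all $u$. Then $\int e^{\phi/2}d\nu\le \mathrm E\,h(\xi)\ell_\nu(\xi)$, and the Cauchy–Schwarz inequality gives*

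$$\mathrm{cap}(\phi)\le\log \mathrm E\,h(\xi)^2. \tag{2.4}$$

We next consider estimators $\hat m_{\hat g}$ with a data-driven $\hat g\in\mathcal G$, which we call selection rules. The profile estimator of [15] is one of them. It takes

$$\hat g\in\arg\min_{g\in\mathcal G}\|(I-\mathcal S)(Y-g)\|_n^2. \tag{2.5}$$

Put $\omega(F)=\sup_{a\in F}\mathrm E\,\phi_a(\xi)$.

**Proposition 1.** *Assume (A1) and (A2). Every selection rule has regret at least $\sigma^2\omega(F)/(2n)$. If $F$ is closed and convex, the profile estimator has regret at most $4\sigma^2\omega(F)/n$.*

The upper bound is the familiar one for least squares [3, 16]. With the lower bound, it shows that no other way of choosing a guide improves on profiling by more than a constant factor for such classes.

If $F$ contains a cube $[-t,t]^N$ in some orthonormal coordinates and $t\le1/2$, then

$$\omega(F)\ge N\big(t\sqrt{2/\pi}-t^2\big)\ge Nt/4. \tag{2.6}$$

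We will compare this with an explicit estimator that is not a selection rule. For this estimator $\mathcal S$ need not be a projection, and $\mathcal G$ need not be star-shaped. We assume instead the following.

(A4) For some $A>0$ and $p>2$, and all $u>0$, the class $\mathcal G$ is covered by at most $\exp\{(A/u)^p\}$ closed $\|\cdot\|_n$-balls of radius $u$.

(A5) For some $C_0$, $\|I-\mathcal S\|_{\mathrm{op}}\le C_0$ and $\mathrm{tr}(\mathcal S-\mathcal S^\top\mathcal S)\le C_0n^{3/4}$.

Every orthogonal projection satisfies (A5). So does a local linear smoother whose absolute row and column sums are bounded and whose trace is $O(n^{3/4})$.

Put $\eta=n^{-2/(3p+2)}$ and $\delta=\eta^{3/2}$. Let $\mathcal G_\delta$ be a maximal subset of $\mathcal G$ whose points are more than $\delta$ apart in $\|\cdot\|_n$. Compute $\hat g$ by (2.5) with $\mathcal G_\delta$ in place of $\mathcal G$, and define

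$$\tilde m=\hat m_{\hat g}+\eta\,(Y-\hat m_{\hat g}). \tag{2.7}$$

**Theorem 2.** *Assume (A1).*

*(i) Under (A4) and (A5), $\mathrm{Reg}(\tilde m)\le Cn^{-4/(3p+2)}$, where $C$ depends only on $A,p,C_0,\sigma$.*

*(ii) Fix $A>0$, $p>2$ and $\sigma$. There is $c>0$ such that, for all large $n$ and every orthogonal projection $\mathcal S$ of rank at most $n/2$, some class satisfying (A4) has $\mathcal R(\mathcal G,\mathcal S)\ge cn^{-4/(3p+2)}$.*

**Remark 2.** *For $p>2$ we have $1/p<4/(3p+2)<2/(p+2)$. The exponent on the right is that of correctly specified models. The exponent on the left cannot be improved by selection rules. Indeed, the cube $\mathcal G=[-An^{-1/p},An^{-1/p}]^n$ satisfies (A4), and with $\mathcal S=0$ all selection rules have regret at least of order $n^{-1/p}$ by (2.6).*

## 3. Results for smoothness classes

In the asymptotic statements of this section, $\mathcal S=0$ and all parameters other than $n$ are fixed. Classes are defined through coefficients in a system that is orthonormal for $\|\cdot\|_n$. The index $\alpha>0$ corresponds to $s/d$ for smoothness $s$ in dimension $d$.

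We start with the Sobolev ellipsoid

$$\mathcal W^\alpha=\Big\{\sum_{k=1}^n\theta_ke_k:\ \sum_{k=1}^nk^{2\alpha}\theta_k^2\le L^2\Big\}.$$

Put

$$w(x)=1-(1+x^{-2\alpha})^{-1/2},\qquad I_\alpha=\int_0^\infty w(x)^2\,dx.$$

The integral is finite exactly when $\alpha>1/4$.

**Theorem 3.** *Assume (A1). As $n\to\infty$,*

$$\mathcal R(\mathcal W^\alpha,0)\sim\begin{cases}(2\alpha+1)\,L^{2/(2\alpha+1)}\Big(\dfrac{I_\alpha\sigma^2}{2\alpha n}\Big)^{2\alpha/(2\alpha+1)},&\alpha>1/4,\\[2ex] \dfrac32\Big(\dfrac{L^4\sigma^2\log n}{6n}\Big)^{1/3},&\alpha=1/4,\\[2ex] \dfrac32\Big(\dfrac{L^4\sigma^2}{2-8\alpha}\Big)^{1/3}n^{-4\alpha/3},&\alpha<1/4.\end{cases}$$

*In each case this is attained by multiplying the $k$th coefficient of $Y$ by $w(k/N)$, for a suitable nonrandom $N$.*

Pinsker's theorem [20] gives the minimax risk for $m\in\mathcal W^\alpha$. It is the first formula with $w(x)$ replaced by $(1-x^\alpha)_+$, for every $\alpha>0$. Misspecification therefore costs a constant factor above $\alpha=1/4$ and a power of $n$ below it. Table 1 lists some values of the factor.

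TABLE 1. *Limiting ratio of the minimax regret to Pinsker's risk.*

| $\alpha$ | 2 | 1 | 1/2 | 1/3 | $\le1/4$ |
|---|---|---|---|---|---|
| $I_\alpha$ | 0.584 | $2-\pi/2$ | $2\log2-1$ | $3\pi/2-4$ | $\infty$ |
| Ratio | 1.07 | 1.18 | 1.52 | 2.19 | $\infty$ |

We now apply Theorem 1 to classes that are not ellipsoids. For $1<r\le\infty$, put $\bar r=\min(r,2)$ and $\gamma=2\bar r/(\bar r+1)$.

**Proposition 2.** *Assume (A1) and (A2). Suppose that, in orthonormal coordinates of an $N$-dimensional subspace, $F=\{v:(N^{-1}\sum_i|v_i|^r)^{1/r}\le t\}$ with $t>0$. Put $\Delta=N\min(1,t)^\gamma$. Then $\mathcal R(\mathcal G,\mathcal S)\le C_r\sigma^2\Delta/n$, where $C_r$ depends only on $r$. If $r\ge2$ or $\Delta\ge16$, then also $\mathcal R(\mathcal G,\mathcal S)\ge\sigma^2\Delta/(256n)$.*

Consider the Besov body

$$\mathcal B_r^\alpha=\Big\{\sum_{0\le j<\lfloor\log_2n\rfloor}\ \sum_{k=1}^{2^j}\theta_{jk}e_{jk}:\ \Big(2^{-j}\sum_k|\theta_{jk}|^r\Big)^{1/r}\le L2^{-j(\alpha+1/2)}\text{ for all }j\Big\}.$$

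**Corollary 1.** *Assume (A1) and $1<r\le\infty$. Then*

$$\mathcal R(\mathcal B_r^\alpha,0)\asymp\begin{cases}n^{-2\alpha/(2\alpha+1)},&\alpha>1/(2\bar r),\\ n^{-2\alpha/(2\alpha+1)}\log n,&\alpha=1/(2\bar r),\\ n^{-\gamma\alpha},&\alpha<1/(2\bar r).\end{cases}$$

Let $p=1/\alpha>2$. For all $r>2p/(p+2)$, Besov bodies have the same entropy exponent $p$ [5] and the same minimax rate $n^{-2/(p+2)}$ [7]. By Corollary 1 their regrets have different exponents, so the entropy exponent does not determine the regret even among symmetric convex classes. As $r\downarrow2p/(p+2)$, the exponent of the regret tends to the value $4/(3p+2)$ of Theorem 2.

After division by $\sigma$, all these Sobolev and Besov classes contain a cube with $N\ge n/4$ and $t\asymp n^{-\alpha}$. By (2.6), selection rules have regret at least of order $n^{-\alpha}$. Hence, for $\alpha<1/2$, every estimator with values in the class loses a power of $n$, although the class is convex.

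## 4. Extensions

First, the explicit upper bounds do not depend on normality. The proof of Theorem 2(i) applies to independent centred errors with a common variance and a common sub-Gaussian bound, which then enters $C$. The upper bound in Theorem 3 needs only centred uncorrelated errors with variances at most $\sigma^2$.

Second, the results for $\mathcal W^\alpha$ and $\mathcal B_r^\alpha$ extend to series smoothers. Suppose that $\mathcal S$ projects onto $D$ of the basis vectors. Then $(I-\mathcal S)\mathcal G\subset\mathcal G\subset\mathrm{range}(\mathcal S)+(I-\mathcal S)\mathcal G$. By Lemma 1, the minimax regret changes by at most $\sigma^2D/n$.

Third, one need not commit to a single ellipsoid. By Theorem 2.1 of [2], under (A1), any $M\ge2$ linear estimators with operator norms at most one can be aggregated at an additional risk of $60\sigma^2\log M/n$. One estimator therefore attains the constants of Theorem 3, and Pinsker's constants as well, for any fixed finite list of pairs $(\alpha,L)$.

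Two questions remain open. The upper bound in Theorem 1 comes from a minimax argument and does not give an algorithm for a general class. Also, for smoothers that are not projections we have the upper bound of Theorem 2(i), but no characterization.

## Appendix

### A.1. Two lemmas

For a nonempty subset $F$ of a Euclidean space, let

$$\rho(F)=\inf_{\hat\mu}\sup_\mu\big\{\mathrm E|\hat\mu(\mu+\xi)-\mu|^2-d(\mu,F)^2\big\}.$$

This quantity is translation invariant, increases with $F$, and lies between zero and the dimension.

**Lemma 1.** *(i) For every square integrable random vector $\mu$,*

$$\rho(F)\ge \mathrm E|\mu-\mathrm E(\mu\mid\mu+\xi)|^2-\mathrm E\,d(\mu,F)^2.$$

*The supremum of the right side over finitely supported $\mu$ equals $\rho(F)$.*

*(ii) We have $\rho(F_1\times F_2)=\rho(F_1)+\rho(F_2)$.*

*(iii) Under (A1) and (A2), $\mathcal R(\mathcal G,\mathcal S)=\sigma^2\rho(F)/n$ with $F=(I-\mathcal S)\mathcal G/\sigma$.*

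*Proof.* (i) The inequality bounds a maximum by an average. For the equality, let $c$ exceed the supremum. In the space of estimators that are square integrable under $N(0,I)$, let $D_\mu$ consist of those with risk at most $d(\mu,F)^2+c$ at the point $\mu$.

Any finitely many of these sets intersect. Otherwise a separating hyperplane in the space of risk vectors would give a finitely supported prior with Bayes regret at least $c$. Each $D_\mu$ is convex and, by Fatou's lemma, closed. It is therefore weakly closed. Since $D_0$ is bounded, it is weakly compact, and all the sets have a common point. Thus $\rho(F)\le c$.

(ii) Estimate the two components separately for the upper bound. Use product priors in (i) for the lower bound.

(iii) By scaling take $\sigma=1$. Let $\mathcal V$ be the range of $\mathcal S$ and $D$ its dimension. Then

$$\inf_g\mathrm E|\hat m_g-m|^2=D+d(m,\mathcal V+F)^2,$$

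so $n\mathcal R=\rho(\mathcal V+F)-D$. Within the space $\mathcal V$ we have $\rho(\{0\})=0$, and $\rho(\mathcal V)=D$ because the identity is minimax. Since $F\subset\mathcal V^\perp$, part (ii) gives $\rho(\mathcal V+F)=D+\rho(F)$. □

For finitely supported $U$, let $K(U)$ be the Kullback–Leibler divergence of the law of $U+\xi$ from that of $\xi$. By [12], the mutual information between $U$ and $\sqrt s\,U+\xi$ has derivative $\frac12\mathrm E|U-\mathrm E(U\mid\sqrt s\,U+\xi)|^2$ in $s$. This information equals $s\,\mathrm E|U|^2/2-K(\sqrt s\,U)$. Hence

$$K(\sqrt\tau\,U)=\frac12\int_0^\tau J(s)\,ds,\qquad J(s)=\mathrm E\big|\mathrm E(U\mid\sqrt s\,U+\xi)\big|^2. \tag{A.1}$$

The function $J$ is nondecreasing.

**Lemma 2.** *For every $\phi:\mathbb R^n\to\mathbb R$, with suprema over finitely supported $U$,*

$$\sup_U\{\mathrm E\,\phi(U)-K(\sqrt2\,U)\}\le\mathrm{cap}(\phi)\le\sup_U\{\mathrm E\,\phi(U)-K(U)\}.$$

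*Proof.* For a given $\nu$, write $P=\int e^{\phi/2}d\nu$ and $Q=\iint e^{\langle u,u'\rangle}d\nu\,d\nu$.

For the second inequality, let $U$ have the law $d\pi=e^{\phi/2}d\nu/P$. Then $U+\xi$ has likelihood ratio $\ell_\pi$. The data processing inequality and Jensen's inequality give

$$K(U)=2\,\mathrm E\log\frac{\ell_\pi}{\ell_\nu}(U+\xi)+\mathrm E\log\frac{\ell_\nu^2}{\ell_\pi}(U+\xi)\le2\,\mathrm{KL}(\pi,\nu)+\log Q.$$

Since $2\,\mathrm{KL}(\pi,\nu)=\mathrm E\phi(U)-2\log P$, we get $\log(P^2/Q)\le \mathrm E\phi(U)-K(U)$.

For the first inequality, fix $U$. Let $\nu$ maximize $\log(P^2/Q)$ among the probability measures on the support of $U$. Define the entire function

$$H(z)=\int\exp\Big(\sum_j u_jz_j\Big)\,d\nu(u),\qquad z\in\mathbb C^n.$$

For $u$ in the support of $U$, the derivative of $\log(P^2/Q)$ along $(1-s)\nu+s\delta_u$ is nonpositive at $s=0$. This says that

$$H(u)\ge Q\,e^{\phi(u)/2}/P. \tag{A.2}$$

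Let $\zeta=(\xi+i\xi')/\sqrt2$, where $\xi'$ is an independent copy of $\xi$. Then

$$\mathrm E|H(\zeta)|^2=\iint\exp\big(|u+u'|^2/4-|u-u'|^2/4\big)\,d\nu(u)\,d\nu(u')=Q,$$

which is an instance of Bargmann's isometry [1].

For fixed $u$ and $\zeta$, the function $z\mapsto\log|H(u+z\zeta)|$ is subharmonic on $\mathbb C$. Its mean over the unit circle is therefore at least $\log H(u)$. The vector $e^{i\vartheta}\zeta$ has the law of $\zeta$ for every real $\vartheta$, and $\log^+|H|$ grows at most linearly. Fubini's theorem and (A.2) thus give

$$\mathrm E\log|H(U+\zeta)|^2\ge2\,\mathrm E\log H(U)\ge \mathrm E\phi(U)+2\log(Q/P).$$

The divergence of the law of $U+\zeta$ from that of $\zeta$ is $K(\sqrt2\,U)$. By the Donsker–Varadhan inequality, the left side of the last display is at most $K(\sqrt2\,U)+\log Q$. Hence $\mathrm E\phi(U)-K(\sqrt2\,U)\le\log(P^2/Q)\le\mathrm{cap}(\phi)$. □

### A.2. Proof of Theorem 1

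By Lemma 1(iii), we must compare $\rho=\rho(F)$ with $\kappa(F)$.

For the lower bound, fix $a$ and a finitely supported $U$, and use the prior $\mu=a+U/2$. Its Bayes risk is $\mathrm E|U|^2/4-J(1/4)/4$. By (A.1) and monotonicity, $K(U)\ge\frac38J(1/4)$. Lemma 1(i) and (2.1) give

$$\rho\ge \mathrm E\phi_a(U)-J(1/4)/4\ge \mathrm E\phi_a(U)-K(U).$$

Lemma 2 now yields $\rho\ge\kappa(F)$.

For the upper bound, note that $\rho$ and $\kappa$ are translation invariant. We may thus assume $\beta F\subset F$ for $0\le\beta\le1$. Fix $\epsilon>0$. By Lemma 1(i) there are a finitely supported $\mu$ and a function $V$ of $\mu$, with values in $F$, such that

$$e(1)-\mathrm E|\mu-V|^2\ge\rho-\epsilon. \tag{A.3}$$

Here $e(t)=\mathrm E|\mu-\mathrm E_t\mu|^2$, and $\mathrm E_t$ is the conditional expectation given $(s\mu+B_s)_{s\le t}$ for an independent standard Brownian motion $B$.

Observing this process up to time $t$ is equivalent to observing $\sqrt t\,\mu+\xi$. Lemma 1(i) therefore gives

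$$e(1/2)-\mathrm E|\mu-V|^2\le2\rho(F/\sqrt2)\le2\rho.$$

Together with (A.3), this shows that $e(1/2)-e(1)\le\rho+\epsilon$. Put $\tau=1/16$. Among the eight intervals of length $\tau$ that make up $[1/2,1]$, there is one, $[t,t+\tau]$, with

$$e(t)-e(t+\tau)\le(\rho+\epsilon)/8. \tag{A.4}$$

Choosing a time at which little is learned is a device from stochastic localization [9, 8].

Condition on the observations up to time $t$. Put $W=\mu-\mathrm E_t\mu$ and $\bar V=V-\mathrm E_tV$, and write $K_t$ for $K$ computed under the conditional law. Apply (A.1) conditionally. Since $\mathrm E|\mathrm E_{t+s}\mu-\mathrm E_t\mu|^2=e(t)-e(t+s)$, the bound (A.4) gives

$$\mathrm E\,K_t(\sqrt\tau\,W)=\frac12\int_0^\tau\{e(t)-e(t+s)\}\,ds\le\frac{\rho+\epsilon}{256}. \tag{A.5}$$

Let $\beta=(\tau/8)^{1/2}$, $U=2\beta W$ and $a=\beta\,\mathrm E_tV$. Then $\sqrt2\,U=\sqrt\tau\,W$ and $a\in\mathrm{conv}(F)$. Taking $v=\beta V$ in (2.1) gives

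$$\phi_a(U)\ge\beta^2\big(|W|^2-|W-\bar V|^2\big).$$

We have $\mathrm E|W|^2=e(t)\ge e(1)$ and $\mathrm E|W-\bar V|^2\le \mathrm E|\mu-V|^2$. By (A.3), it follows that $\mathrm E\phi_a(U)\ge(\rho-\epsilon)/128$.

Under the conditional law, $a$ is fixed and $U$ is finitely supported. Lemma 2 gives $\kappa(F)\ge \mathrm E_t\phi_a(U)-K_t(\sqrt2\,U)$ almost surely. Taking expectations and using (A.5), we obtain

$$\kappa(F)\ge\frac{\rho-\epsilon}{128}-\frac{\rho+\epsilon}{256}.$$

Letting $\epsilon\downarrow0$ finishes the proof. □

### A.3. Proof of Proposition 1

Put $\mu=m/\sigma$, $Z=Y/\sigma=\mu+\xi$ and $\hat v=(I-\mathcal S)\hat g/\sigma\in F$. Since $F$ is orthogonal to the range of $\mathcal S$, the regret at $m$ is $\sigma^2/n$ times $\mathrm E|\hat v-\mu|^2-d(\mu,F)^2$.

Fix $a\in F$ and use the prior $\mu=a+\xi'/2$ with $\xi'$ standard normal. The average of the last expression is

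$$\mathrm E\phi_a(\xi')-\mathrm E\{\langle \mathrm E(\xi'\mid Z),\hat v-a\rangle-|\hat v-a|^2\}\ge \mathrm E\phi_a(\xi)-\mathrm E\phi_a(\xi/\sqrt5),$$

because $\mathrm E(\xi'\mid Z)$ has the law of $\xi/\sqrt5$. The function $\phi_a$ is convex, nonnegative and zero at the origin. The right side is thus at least $(1-5^{-1/2})\mathrm E\phi_a(\xi)\ge \mathrm E\phi_a(\xi)/2$.

Now let $F$ be closed and convex. For the profile estimator, $\hat v$ is the projection of $Z$ onto $F$. Let $a$ be the projection of $\mu$. From $|Z-\hat v|^2\le|Z-a|^2-|\hat v-a|^2$ we get

$$|\hat v-\mu|^2-d(\mu,F)^2\le2\langle\xi,\hat v-a\rangle-|\hat v-a|^2\le4\phi_a(\xi).$$

The last step takes $v=(\hat v+a)/2$ in (2.1). □

### A.4. Proof of Theorem 2

(i) Put $R=I-\mathcal S$, $T=\mathcal S+\eta R$ and $\langle\cdot,\cdot\rangle_n=\langle\cdot,\cdot\rangle/n$. Then

$$\tilde m-m=T\varepsilon+(1-\eta)R(\hat g-m).$$

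Let $b=\inf_{g\in\mathcal G}\|R(g-m)\|_n$. The set $\mathcal G_\delta$ is a finite $\delta$-net of $\mathcal G$, so some $g_*\in\mathcal G_\delta$ has $\|R(g_*-m)\|_n\le b+C_0\delta$. The definition of $\hat g$ gives

$$\|R(\hat g-m)\|_n^2\le\|R(g_*-m)\|_n^2+2\langle R\varepsilon,R(\hat g-g_*)\rangle_n.$$

Expand $\|\tilde m-m\|_n^2$, and use $\mathrm E\langle T\varepsilon,R(g_*-m)\rangle_n=0$ and $T+(1-\eta)R=I$. This gives

$$\mathrm E\|\tilde m-m\|_n^2\le\frac{\sigma^2}{n}\mathrm{tr}(T^\top T)+(1-\eta)^2(b+C_0\delta)^2+2\,\mathrm E\max_{g\in\mathcal G_\delta}\langle\varepsilon,R(g-g_*)\rangle_n. \tag{A.6}$$

Since $\eta\ge n^{-1/4}$, condition (A5) implies

$$\mathrm{tr}(T^\top T)\le\mathrm{tr}(\mathcal S^\top\mathcal S)+(2C_0+C_0^2)\,n\eta^2.$$

By convexity of the square, the second term in (A.6) is at most $b^2+C_0^2\delta^2/\eta=b^2+C_0^2\eta^2$.

The increments of the process in the third term have standard deviation at most $C_0\sigma n^{-1/2}\|g-g'\|_n$. The entropy of $\mathcal G_\delta$ at radius $u$ is at most $\{A/\max(u,\delta/2)\}^p$. By Dudley's entropy bound, the third term is at most

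$$Cn^{-1/2}\int_0^\infty\max(u,\delta/2)^{-p/2}\,du\le C'n^{-1/2}\delta^{1-p/2}=C'\eta^2.$$

The oracle risk in (1.1) is $b^2+\sigma^2\mathrm{tr}(\mathcal S^\top\mathcal S)/n$, so (i) follows.

(ii) Identify a subspace of the kernel of $\mathcal S$ with $\mathbb R^N$, where $N=\lceil n/2\rceil$. Put $\epsilon=c_1n^{-2/(3p+2)}$ and $M=\lceil e^{N\epsilon}\rceil$. For independent uniform points $u_1,\dots,u_M$ of $\{\pm\sqrt\epsilon\}^N$,

$$\mathrm E\,M^{-2}\sum_{j,k}e^{\langle u_j,u_k\rangle}\le e^{N\epsilon}/M+(\cosh\epsilon)^N\le2e^{N\epsilon^2/2}.$$

Fix points for which the double average obeys this bound. Let $F=\{0,2\epsilon u_1,\dots,2\epsilon u_M\}$ and $\mathcal G=\sigma F$. Then $\phi_0(u_j)\ge N(2\epsilon^2-4\epsilon^3)$. For large $n$, (2.3) gives

$$\kappa(F)\ge N\epsilon^2-\log2\ge n\epsilon^2/4.$$

The lower bound of Theorem 1 gives the claimed rate.

It remains to check (A4). One ball covers $\mathcal G$ when $u\ge2\sigma\epsilon^{3/2}$. For smaller $u$ and large $n$, the entropy is at most $\log(M+1)\le2n\epsilon$. This is at most $(A/u)^p$ if $c_1$ is chosen so that $2c_1^{(3p+2)/2}\le(A/2\sigma)^p$. □

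### A.5. Proof of Theorem 3

Here $F=\{v:\sum_kv_k^2/b_k^2\le1\}$ with $b_k^2=nL^2\sigma^{-2}k^{-2\alpha}$. For $\lambda>0$ put

$$z_k=(1+b_k^2/\lambda)^{-1/2},\qquad G(\lambda)=\lambda+\sum_k(1-z_k)^2.$$

The Cauchy–Schwarz inequality gives $z_k^2\mu_k^2\le(\mu_k-v_k)^2+\lambda v_k^2/b_k^2$. The linear estimator with weights $1-z_k$ thus has squared bias at most $d(\mu,F)^2+\lambda$. Hence $\rho(F)\le\inf G$.

To evaluate $\inf G$, write $\lambda=nL^2\sigma^{-2}N^{-2\alpha}$ with $N>0$, so that $1-z_k=w(k/N)$. Since $w$ is decreasing and bounded by one,

$$G(\lambda)=nL^2\sigma^{-2}N^{-2\alpha}+N\int_0^{n/N}w(x)^2\,dx+O(1). \tag{A.7}$$

In the three cases of the theorem, let $N_0$ be $n^{1/(2\alpha+1)}$, $(n/\log n)^{2/3}$ and $n^{2/3}$, respectively. We have $w(x)^2\sim x^{-4\alpha}/4$ as $x\to\infty$. Uniformly for $N/N_0$ in compact subsets of $(0,\infty)$, the second term of (A.7) is therefore equivalent to

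$$NI_\alpha,\qquad\frac{N\log n}{12},\qquad\frac{N^{4\alpha}n^{1-4\alpha}}{4(1-4\alpha)},$$

respectively. The two terms have the same order at $N_0$. The first decreases in $N$ and the second increases, so a minimizer has $N\asymp N_0$. Minimizing these equivalents and multiplying by $\sigma^2/n$ gives the stated expressions. It also shows that the minimizing $\lambda$ is at least a positive power of $n$.

For the lower bound, take this $\lambda$. Since $\partial z_k/\partial\lambda=z_k(1-z_k^2)/(2\lambda)$, the equation $G'(\lambda)=0$ reads

$$\sum_kc_k=1,\qquad c_k=z_k(1-z_k)(1-z_k^2)/\lambda\le1/\lambda. \tag{A.8}$$

Let the $\mu_k$ be independent $N(0,(1-z_k)/z_k)$, and put $V_k=(1-z_k^2)\mu_k$. The Bayes risk is $\sum_k(1-z_k)$, and $\mathrm E|\mu-V|^2=\sum_kz_k^3(1-z_k)$. By (A.8), their difference is exactly $G(\lambda)$.

Moreover, $\sum_kV_k^2/b_k^2$ has the law of $\sum_kc_k\xi_k^2$. For fixed $0<\epsilon<1$, the Chernoff bound gives

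$$\mathrm P\big(V\notin\sqrt{1+\epsilon}\,F\big)\le e^{-\epsilon^2\lambda/8}.$$

On this event we bound $d(\mu,\sqrt{1+\epsilon}\,F)^2$ by $|\mu|^2$. Since $\mathrm E|\mu|^4$ grows at most polynomially in $n$, the event contributes $o(1)$. Lemma 1(i) gives $\rho(\sqrt{1+\epsilon}\,F)\ge\inf G-o(1)$. Apply this with $L/\sqrt{1+\epsilon}$ in place of $L$, and let $\epsilon\downarrow0$. □

### A.6. Proofs of Proposition 2 and Corollary 1

By Lemma 1 we may work in $\mathbb R^N$. For the lower bound put $\epsilon=\min(1,t)^{\gamma/2}/16$. By Theorem 1, it suffices to show that $\kappa(F)\ge N\epsilon^2=\Delta/256$.

If $r\ge2$, let $U$ be uniform on $\{\pm\sqrt\epsilon\}^N$. Then $2\epsilon U\in F$, and (2.3) gives

$$\kappa(F)\ge N(2\epsilon^2-4\epsilon^3)-N\log\cosh\epsilon\ge N\epsilon^2.$$

If $r<2$ and $\Delta\ge16$, then $N\epsilon\ge1$. Let the $U_i$ be independent, equal to $\pm1$ with probability $\epsilon/2$ each and zero otherwise. Let $M$ count the nonzero coordinates, and put $k=\lceil N\epsilon\rceil\le2N\epsilon$. Keep $\min(M,k)$ nonzero coordinates of $8\epsilon U$ and set the others to zero. The resulting vector lies in $F$, because $2\epsilon(8\epsilon)^r\le(16\epsilon)^{r+1}\le t^r$. Hence

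$$\phi_0(U)\ge4\epsilon\min(M,k)\ge4\epsilon\{M-M^2/(4k)\}.$$

Since $\mathrm EM^2\le2kN\epsilon$, we get $\mathrm E\phi_0(U)\ge2N\epsilon^2$. Also

$$\log \mathrm Ee^{\langle U,U'\rangle}=N\log\{1+\epsilon^2(\cosh1-1)\}\le N\epsilon^2,$$

so (2.3) again gives the claim.

For the upper bound we may assume $t<1$, because $\rho(F)\le N$. By inclusion of the balls, we may also assume $r\le2$. Put $\eta=t^{r/(r+1)}$ and $r'=r/(r-1)\ge2$, so that $\Delta=N\eta^2$. For $a,v\in F$ we have $\eta^{1-r}\sum_i|v_i-a_i|^r\le4N\eta^2$. For real $x$ and $y$,

$$xy-y^2-\eta^{1-r}|y|^r\le\psi(x):=\min(x^2/4,\ \eta|x|^{r'}).$$

Therefore $\phi_a(u)\le4N\eta^2+\sum_i\psi(u_i)$. Since $r'\ge2$, there is a constant $c_r$ such that

$$e^{\psi(x)/2}\le1+\eta|x|^{r'}e^{x^2/8}\le1+c_r\eta\,(e^{x^2/4}-1).$$

Let $\ell(y)=\sqrt{2/3}\,e^{y^2/6}$. Direct integration gives $\mathrm E\ell(x+\xi_1)=e^{x^2/4}$ and $\mathrm E\ell(\xi_1)^2=2/\sqrt3$. We may thus use

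$$h(y)=e^{2N\eta^2}\prod_{i=1}^N\{1+c_r\eta(\ell(y_i)-1)\}$$

in (2.4), for every $a\in F=\mathrm{conv}(F)$. This yields $\kappa(F)\le(4+c_r^2)N\eta^2$, and Theorem 1 proves Proposition 2.

For Corollary 1, the class $F$ is a product of such balls, with $N_j=2^j$ and $t_j=\sqrt n\,L\sigma^{-1}2^{-j(\alpha+1/2)}$. By Lemma 1(ii) their regrets add. The numbers $\Delta_j=2^j\min(1,t_j)^\gamma$ grow geometrically until $2^j\asymp n^{1/(2\alpha+1)}$. There are of order $\log n$ further levels, and on these

$$\Delta_j\asymp n^{\gamma/2}\,2^{j(1-2\bar r\alpha)/(\bar r+1)}.$$

In the three cases, $\sum_j\Delta_j$ therefore has order $n^{1/(2\alpha+1)}$, $n^{1/(2\alpha+1)}\log n$ and $n^{1-\gamma\alpha}$, respectively. The levels with $\Delta_j<16$ contribute only $O(\log n)$, so Proposition 2 gives both bounds. □

## References

[1] Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics* **14**, 187–214.

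[2] Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* **46**, 30–59.

[3] Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics* **46**, 745–780.

[4] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **65**, 181–237.

[5] Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constructive Approximation* **16**, 1–36.

[6] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics* **42**, 2340–2381.

[7] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics* **26**, 879–921.

[8] El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* **68**, 7423–7426.

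[9] Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* **176**, 737–755.

[10] Fan, J., Wu, Y. and Feng, Y. (2009). Local quasi-likelihood with a parametric guide. *Annals of Statistics* **37**, 4153–4183.

[11] Glad, I. K. (1998). Parametrically guided nonparametric regression. *Scandinavian Journal of Statistics* **25**, 649–668.

[12] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* **51**, 1261–1282.

[13] Hjort, N. L. and Glad, I. K. (1995). Nonparametric density estimation with a parametric start. *Annals of Statistics* **23**, 882–904.

[14] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

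[15] Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2020). Nonparametric regression with parametric help. *Electronic Journal of Statistics* **14**, 3845–3868.

[16] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proceedings of Machine Learning Research* **40**, 1260–1285.

[17] Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[18] Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory* **69**, 1244–1260.

[19] Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

[20] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* **16**, 120–133.

[21] Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* **23**, 789–824.

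[22] Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. *Annals of Statistics* **39**, 731–771.

[23] Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer, Berlin.

[24] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* **27**, 1564–1599.
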